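# A Short Proof of the Oracle Property for Sparse Cox Regression via Approximated Information Criteria

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Su et al. (2016) estimate a sparse Cox model by minimizing an approximated BIC whose penalty is a reparameterized hyperbolic tangent with scale $a_n$. We give a short proof of their oracle theorem in its original setting of fixed dimension, i.i.d. data, and the Andersen–Gill conditions. All conclusions are read off from one expansion of the score at one point. The penalty is never expanded, and its second derivative is not used. A local minimizer with the oracle property exists for every positive $a_n$. If $a_n=O_p(n)$ and $a_n(\ln n)^3/n\to\infty$ in probability, which covers the recommended choice, then every consistent local minimizer has the property. For nonrandom $a_n$ and a model with at least one zero coefficient, this lower bound on $a_n$ is necessary.

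**KEY WORDS:** BIC; Cox proportional hazards model; Local minimizer; Oracle property; Variable selection.

## 1. Introduction

Suppose that $n$ subjects are followed over the time interval $[0,1]$. Subject $i$ has failure time $T_i'$, censoring time $C_i'$, and covariates $\mathbf z_i(t)\in\mathbb R^p$, where $p$ is fixed. We observe the covariates, $T_i=\min(T_i',C_i')$, and $\delta_i=I\{T_i'\le C_i'\}$. Under the Cox (1972) model, the hazard is $h_0(t)\exp\{\boldsymbol\beta_0^T\mathbf z_i(t)\}$. With $Y_i(t)=I\{T_i\ge t\}$, the partial log-likelihood is

$$
l(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\Big[\boldsymbol\beta^T\mathbf z_i(T_i)-\ln\sum_{m=1}^nY_m(T_i)\exp\{\boldsymbol\beta^T\mathbf z_m(T_i)\}\Big].
$$

The first $q$ components of $\boldsymbol\beta_0$ are nonzero and the others vanish. Subscripts $(1)$ and $(2)$ denote the corresponding blocks of a vector.

The minimum information criterion (MIC) method of Su et al. (2016) minimizes

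$$
Q_n(\boldsymbol\beta)=-\frac2n\,l(\boldsymbol\beta)+\frac{\lambda_0}{n}\sum_{j=1}^p\rho_n(\beta_j),\qquad \lambda_0=\ln n_0,\quad n_0=\sum_{i=1}^n\delta_i. \tag{1}
$$

For a scale $a_n>0$, the penalty is defined implicitly by

$$
\rho_n(\beta)=w(\gamma),\qquad \beta=\gamma\,w(\gamma),\qquad w(\gamma)=\tanh(a_n\gamma^2). \tag{2}
$$

Their main result, Theorem 1 of that article, assumes $a_n=O_p(n)$. It states that $Q_n$ has a $\sqrt n$-consistent local minimizer with the oracle property: the second block is zero with probability tending to one, and the first block has the same limit law as if the true submodel were known. Su et al. (2018) give the analogue for generalized linear models.

Two lines of work bear on such results. The first is the scheme of Fan and Li (2001, 2002), used by Zhang and Lu (2007) and, by their own account, by Su et al. (2016). It consists of three separate arguments:

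1. The likelihood and the penalty are expanded uniformly on a sphere of radius $C/\sqrt n$, which gives a consistent minimizer.
2. The signs of the partial derivatives are controlled uniformly over a neighborhood, which gives sparsity.
3. The penalized score is expanded, and a bias vector and a penalty Hessian are shown to be negligible, which gives normality.

For MIC, this scheme calls for estimates of two derivatives of an implicit function that changes with $n$.

The second line comes from high-dimensional theory and supplies the devices that we borrow. Loh and Wainwright (2015) bound the error of stationary points by testing the first-order condition in the direction of the true parameter. Fan and Lv (2011) and Bradic, Fan, and Jiang (2011) optimize first over the true submodel. That an infinite slope at zero creates sparse local minimizers is familiar from the bridge penalty (see Zhang and Zhang, 2012). Nishiyama (2026) also obtains such a slope by reparameterization, for a different, two-stage estimator.

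In this article, we observe that the MIC reparameterization gives $0<\beta\rho_n'(\beta)<1$ for $\beta\neq0$, whatever the value of $a_n$. Together with the devices above, this reduces the theorem to a single first-order identity. Section 2 states the result. Section 3 explains what must be assumed about $a_n$, and Section 4 gives a brief discussion. All proofs are in Section 5.

## 2. Oracle Property of the MIC Estimator

### 2.1. Slope of the Penalty

The map $\gamma\mapsto\gamma w(\gamma)$ is an increasing homeomorphism of $\mathbb R$ with positive derivative away from $0$. Hence $\rho_n$ is continuous, and it is smooth away from $0$. By definition,

$$
|\beta|=|\gamma|\,\rho_n(\beta). \tag{3}
$$

For $\beta\ne0$, put $x=a_n\gamma^2$. Since $\gamma\dot w=2x/\cosh^2x$, the chain rule gives

$$
\rho_n'(\beta)=\frac{\dot w}{w+\gamma\dot w}=\frac{k(x)}{\gamma},\qquad k(x)=\frac{4x}{4x+\sinh 2x}\in(0,1).
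$$

Multiplying this equation, and then its cube, by $\beta=\gamma\tanh x$ yields

$$
0<\beta\rho_n'(\beta)<1 \tag{4}
$$

and

$$
\beta\,\rho_n'(\beta)^3=a_n\,\phi(x),\qquad \phi(x)=k(x)^3\,\frac{\tanh x}{x}. \tag{5}
$$

The function $\phi$ does not depend on $n$. With $\phi(0)=8/27$, it is continuous and positive on $[0,\infty)$.

### 2.2. Regularity Conditions

Covariates are predictable and locally bounded. For $r=0,1,2$, let

$$
S^{(r)}(\boldsymbol\beta,t)=\frac1n\sum_{i=1}^nY_i(t)\,e^{\boldsymbol\beta^T\mathbf z_i(t)}\,\mathbf z_i(t)^{\otimes r},
$$

and let $s^{(r)}$ be its expectation. The conditions of Andersen and Gill (1982) are as follows, where $\mathcal B$ is a neighborhood of $\boldsymbol\beta_0$.

- **(A)** $\int_0^1h_0(t)\,dt<\infty$.
- **(B)** $S^{(r)}\to s^{(r)}$ in probability, uniformly on $\mathcal B\times[0,1]$.
- **(C)** For some $\epsilon>0$, $n^{-1/2}\sup_{i,t}\|\mathbf z_i(t)\|\,Y_i(t)\,I\{\boldsymbol\beta_0^T\mathbf z_i(t)>-\epsilon\|\mathbf z_i(t)\|\}\to0$ in probability.
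- **(D)** On $\mathcal B\times[0,1]$, the $s^{(r)}$ are bounded, and continuous in $\boldsymbol\beta$ uniformly in $t$. The function $s^{(0)}$ is bounded away from zero and has gradient $s^{(1)}$ and Hessian $s^{(2)}$. The matrix $\mathbf I=\int_0^1\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}(\boldsymbol\beta_0,t)\,h_0(t)\,dt$ is positive definite.

The conditions of Fan and Li (2002) are the usual i.i.d. sufficient conditions for these (Andersen and Gill, 1982, Theorem 4.1).

We cite only two facts, both about the *unpenalized* likelihood and both also needed by the Fan–Li scheme. Andersen and Gill (1982, proof of Theorem 3.2) show that, under (A)–(D),

$$
n^{-1/2}\nabla l(\boldsymbol\beta_0)\xrightarrow{d}N(\mathbf 0,\mathbf I), \tag{6}
$$

$$
-n^{-1}\nabla^2l(\boldsymbol\beta^*)\xrightarrow{p}\mathbf I\quad\text{for every random sequence }\boldsymbol\beta^*\xrightarrow{p}\boldsymbol\beta_0. \tag{7}
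$$

For i.i.d. data, $n_0/n\xrightarrow{p}\Pr(\delta_1=1)$. This limit is positive, since otherwise $l\equiv0$, contrary to (7). Thus $\lambda_0\le\ln n$ and $\lambda_0/\ln n\xrightarrow{p}1$.

### 2.3. Asymptotic Results

By a *local minimizer* we mean a sequence of random vectors that locally minimize $Q_n$ on $\mathbb R^p$ with probability tending to one. It is *consistent* if it converges to $\boldsymbol\beta_0$ in probability. Let $\mathbf I_{11}$ be the leading $q\times q$ block of $\mathbf I$.

**THEOREM 1.** *Assume that the triples $(T_i',C_i',\mathbf z_i)$ are i.i.d., that $T_i'$ and $C_i'$ are independent given $\mathbf z_i$, and that (A)–(D) hold. Let $a_n>0$ be arbitrary, and possibly random.*

*(i) (Existence and $\sqrt n$-Consistency) There is a consistent local minimizer $\tilde{\boldsymbol\beta}$ with $\tilde{\boldsymbol\beta}_{(2)}=\mathbf 0$. Every consistent local minimizer satisfies $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(n^{-1/2})$.*

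*(ii) (Asymptotic Normality) Every consistent local minimizer with $\Pr(\tilde{\boldsymbol\beta}_{(2)}=\mathbf 0)\to1$, in particular the one whose existence is asserted in (i), satisfies*

$$
\sqrt n\,(\tilde{\boldsymbol\beta}_{(1)}-\boldsymbol\beta_{0(1)})\xrightarrow{d}N(\mathbf 0,\mathbf I_{11}^{-1}).
$$

*(iii) (Sparsity) If $a_n=O_p(n)$ and $a_n(\ln n)^3/n\xrightarrow{p}\infty$, then every consistent local minimizer satisfies $\Pr(\tilde{\boldsymbol\beta}_{(2)}=\mathbf 0)\to1$.*

The proof is in Section 5.1. Parts (i) and (ii) already give Theorem 1 of Su et al. (2016), namely a $\sqrt n$-consistent local minimizer that is sparse and has the oracle limit law. They do so with no condition on $a_n$. Part (iii) extends these conclusions to all consistent local minimizers. It applies whenever $a_n$ has exact order $n$, and in particular to the recommended value $a_n=n_0$.

## 3. The Role of $a_n$

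The original theorem says that the $\sqrt n$-consistent local minimizer "must" be sparse. This may be read as a claim about every such minimizer. If $a_n=O_p(n)$ is understood as an exact order, that claim follows from part (iii). If it is understood only as an upper bound, that claim is false, as the next result shows.

**PROPOSITION 1.** *Under the general assumptions of Theorem 1, let $q<p$. Let $a_n$ be nonrandom, with $a_n(\ln n)^3\le Cn$ for some constant $C$ and infinitely many $n$. Then there is a $\sqrt n$-consistent local minimizer for which $\Pr(\tilde{\boldsymbol\beta}_{(2)}=\mathbf 0)$ does not tend to one.*

A constant $a_n$ is an example. Consequently, for nonrandom $a_n=O(n)$ and $q<p$, the conclusion of part (iii) holds if and only if $a_n(\ln n)^3/n\to\infty$.

This threshold agrees with the bridge asymptotics of Knight and Fu (2000). Near zero, $\lambda_0\rho_n(\beta)$ behaves like $\lambda_0a_n^{1/3}|\beta|^{2/3}$, and the critical weight for the exponent $2/3$ is $n^{1/3}$. The proposition is proved in Section 5.2 and is not used in proving Theorem 1.

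## 4. Discussion

The proof replaces the three expansions of the Fan–Li scheme with the single identity (8) below. Multiplied by the estimation error, this identity gives both the rate and existence. Its first $q$ coordinates give normality. Its remaining coordinates give sparsity, by Fan and Li's comparison of the penalty slope with the score, now made at one point only.

Several ingredients thereby disappear: the sphere with a large constant, the uniform sparsity lemma, and the second derivative of the penalty. The exponential decay of $1-\tanh$ is not needed either, because (4) controls the bias for all $a_n$ at once. Our comparison is with the published Fan–Li scheme, which Su et al. (2016) state that they follow; we have not consulted their online supplement.

The argument is confined to fixed $p$ and fixed $\boldsymbol\beta_0$. It does not address the separate result of Su et al. (2016) on inference through $\boldsymbol\gamma$.

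## 5. Supplementary Materials

Statements about random quantities are understood to hold with probability tending to one. Minimizers over compact sets are chosen measurably.

### 5.1. Proof of Theorem 1

For any $\tilde{\boldsymbol\beta}\xrightarrow{p}\boldsymbol\beta_0$, put

$$
\mathbf u=\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0),\qquad 
\boldsymbol\xi=\frac{\nabla l(\boldsymbol\beta_0)}{\sqrt n},\qquad 
\mathbf H=-\frac1n\int_0^1\nabla^2l\{\boldsymbol\beta_0+t(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)\}\,dt,
$$

so that $n^{-1/2}\nabla l(\tilde{\boldsymbol\beta})=\boldsymbol\xi-\mathbf H\mathbf u$. By (6), $\boldsymbol\xi=O_p(1)$. Applying (7) at the point of the segment where $-n^{-1}\nabla^2l$ is farthest from $\mathbf I$ gives $\mathbf H\xrightarrow{p}\mathbf I$.

Let $d_j=\lambda_0\rho_n'(\tilde\beta_j)/(2\sqrt n)$ if $\tilde\beta_j\ne0$, and $d_j=0$ otherwise. Then

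$$
\frac{\sqrt n}{2}\,\frac{\partial Q_n}{\partial\beta_j}(\tilde{\boldsymbol\beta})=(\mathbf H\mathbf u-\boldsymbol\xi+\mathbf d)_j\qquad\text{whenever }\tilde\beta_j\ne0. \tag{8}
$$

For $j\le q$, $\tilde\beta_j$ is bounded away from zero, and (4) gives $|d_j|\le\ln n/(2\sqrt n\,|\tilde\beta_j|)$. For $j>q$, we have $u_j=\sqrt n\,\tilde\beta_j$, and (4) gives $u_jd_j\ge0$. Thus

$$
\mathbf d_{(1)}=o_p(1),\qquad \mathbf u_{(2)}^T\mathbf d_{(2)}\ge0. \tag{9}
$$

**Step 1: Rate.** Suppose that the consistent sequence $\tilde{\boldsymbol\beta}$ minimizes $Q_n$ either locally or over a convex set containing $\boldsymbol\beta_0$. In both cases, a small move toward $\boldsymbol\beta_0$ cannot decrease $Q_n$. Coordinates with $\tilde\beta_j=0$ have $j>q$ and $u_j=0$, so they do not move. Hence (8) gives $\mathbf u^T(\mathbf H\mathbf u-\boldsymbol\xi+\mathbf d)\le0$. By (9),

$$
\mathbf u^T\mathbf H\mathbf u\le\|\mathbf u\|\,\big(\|\boldsymbol\xi\|+\|\mathbf d_{(1)}\|\big)=\|\mathbf u\|\,O_p(1).
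$$

Since $\mathbf H$ converges to a positive definite matrix, $\mathbf u=O_p(1)$.

**Step 2: Existence.** Let $\tilde{\boldsymbol\beta}$ minimize $Q_n$ over the compact convex set

$$
K_n=\{\boldsymbol\beta:\ \boldsymbol\beta_{(2)}=\mathbf 0,\ \|\boldsymbol\beta-\boldsymbol\beta_0\|\le n^{-1/4}\}.
$$

It is consistent by construction, so Step 1 gives $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|<n^{-1/4}$.

For $\boldsymbol\beta\in\mathbb R^p$ near $\tilde{\boldsymbol\beta}$, let $\boldsymbol\beta^\circ$ be $\boldsymbol\beta$ with its second block set to zero. Then $\boldsymbol\beta^\circ\in K_n$. If $L$ bounds the partial derivatives of $l$ in a ball around $\tilde{\boldsymbol\beta}$, then (3) gives

$$
n\{Q_n(\boldsymbol\beta)-Q_n(\boldsymbol\beta^\circ)\}\ \ge\ \sum_{j>q}\{\lambda_0\rho_n(\beta_j)-2L|\beta_j|\}\ =\ \sum_{j>q}\rho_n(\beta_j)\,(\lambda_0-2L|\gamma_j|).
$$

For the given sample, $\lambda_0>0$, and $\gamma_j\to0$ as $\beta_j\to0$. So the last sum is nonnegative for $\boldsymbol\beta$ close enough to $\tilde{\boldsymbol\beta}$, and there $Q_n(\boldsymbol\beta)\ge Q_n(\boldsymbol\beta^\circ)\ge Q_n(\tilde{\boldsymbol\beta})$. Together with Step 1, this proves (i).

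**Step 3: Normality.** At a consistent local minimizer, (8) vanishes for $j\le q$. If $\mathbf u_{(2)}=\mathbf 0$, these equations read $\mathbf H_{11}\mathbf u_{(1)}=\boldsymbol\xi_{(1)}-\mathbf d_{(1)}$. By (9) and (6),

$$
\mathbf u_{(1)}=\mathbf I_{11}^{-1}\boldsymbol\xi_{(1)}+o_p(1)\xrightarrow{d}N(\mathbf 0,\mathbf I_{11}^{-1}). \tag{10}
$$

This proves (ii).

**Step 4: Sparsity.** Take a consistent local minimizer, fix $j>q$, and put $x_j=a_n\tilde\gamma_j^2$, where $\tilde\gamma_j$ corresponds to $\tilde\beta_j$ under (2). On the event $\{\tilde\beta_j\ne0\}$, (8) vanishes, so $(\boldsymbol\xi-\mathbf H\mathbf u)_j=d_j$. Cubing and using (5) gives

$$
8u_j\,(\boldsymbol\xi-\mathbf H\mathbf u)_j^3=\frac{a_n\lambda_0^3}{n}\,\phi(x_j). \tag{11}
$$

The left side is $O_p(1)$ by Step 1. Moreover, $x_j\tanh^2x_j=(a_n/n)\,u_j^2=O_p(1)$, so $x_j=O_p(1)$ and hence $1/\phi(x_j)=O_p(1)$. The right side therefore tends to infinity in probability, which forces $\Pr(\tilde\beta_j\ne0)\to0$. There are finitely many $j$, so (iii) follows. ∎

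### 5.2. Proof of Proposition 1

Let $\tilde{\boldsymbol\beta}$ minimize $Q_n$ over the full ball $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le n^{-1/4}$. By Step 1 it is $\sqrt n$-consistent, hence interior, hence a local minimizer.

Suppose that $\Pr(\tilde{\boldsymbol\beta}_{(2)}=\mathbf 0)\to1$. Write $\mathbf b=(I_{1p},\dots,I_{qp})^T$ for the first block of the last column of $\mathbf I$. By (10) and (6),

$$
\eta:=(\boldsymbol\xi-\mathbf H\mathbf u)_p=\xi_p-\mathbf b^T\mathbf I_{11}^{-1}\boldsymbol\xi_{(1)}+o_p(1)\xrightarrow{d}N\big(0,\ I_{pp}-\mathbf b^T\mathbf I_{11}^{-1}\mathbf b\big).
$$

The limiting variance is positive because $\mathbf I$ is positive definite.

Now move the last coordinate of $\tilde{\boldsymbol\beta}$ from $0$ to $n^{-1/2}$. The new point is still in the ball. By Taylor's theorem and (7), $l$ changes by $\eta-I_{pp}/2+o_p(1)$.

Since $w\le a_n\gamma^2$, we have $\rho_n(\beta)^3\le a_n\gamma^2w^2=a_n\beta^2$. Along the subsequence in the hypothesis, it follows that $\lambda_0\rho_n(n^{-1/2})\le C^{1/3}$. The move cannot decrease $Q_n$, so along that subsequence

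$$
2\eta\le I_{pp}+C^{1/3}+o_p(1).
$$

This contradicts the nondegenerate normal limit of $\eta$. ∎
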